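\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\Box$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{Sparse recovery without storing the data:\\ exact thresholds for memory, passes and communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many observations are needed to recover a sparse signal by an algorithm which cannot store them. The signal has $s=n^a$ equal nonzero entries, the regressors are Gaussian, and the responses follow a generalized linear model with log-concave likelihood. The algorithm has $n^b$ bits of memory, $b>1$, and unlimited computing power. We prove that the optimal risk drops from its trivial value to zero at a sample size $\alpha s\ln n$. We compute $\alpha$ for all $a$ and $b$, both for one pass over the data and for any number of passes between $2$ and $n^{o(1)}$.

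No algorithm whose memory times number of passes is at most $s^2$ improves on the best known polynomial-time threshold, which in linear regression is $2(1+\sigma^2)s\ln(n/s)$. This statement needs no complexity assumption. Beyond $s^2$ bits, the threshold decreases linearly in the logarithm of the memory until it meets the information-theoretic limit. A second pass lowers the threshold, and $n^{o(1)}$ further passes do not. The multi-pass threshold is also the exact threshold for interactive distributed estimation.
\end{abstract}

\section{Introduction}
We study the recovery of a vector $x_*\in\bR^n$ of unit norm with $s\ll n$ nonzero entries from independent observations
\begin{equation}\label{model}
\phi_i\sim\cN(0,I_n),\qquad \eta_i\sim\varrho(\cdot\,|\,\phi_i^Tx_*),\qquad i=1,\dots,N,
\end{equation}
where the family of densities $\varrho$ is known. The basic example is linear regression,
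\begin{equation}\label{lin}
\eta_i=\phi_i^Tx_*+\sigma\xi_i,\qquad \xi_i\sim\cN(0,1).
\end{equation}

One approach is to store the $N\times n$ regression matrix and then compute an estimate. When the nonzero entries of $x_*$ are equal, two sample sizes govern this approach in model \eqref{lin}:
\begin{equation}\label{two}
N_{\inf}=\frac{2s\ln(n/s)}{\ln(1+\sigma^{-2})},\qquad N_{\rm alg}=2(1+\sigma^2)s\ln(n/s).
\end{equation}
The first is the threshold for consistent recovery by exhaustive search \cite{SC,GZ,RXZ}; see \cite{SC,LBM} for generalized linear models. The second is the best known threshold for polynomial-time methods. It is attained by thresholding the correlations between regressors and responses (cf.\ \cite{FP}), and as $\sigma\to0$ it becomes the threshold of $\ell_1$-minimization \cite{DT}. The ratio $N_{\rm alg}/N_{\inf}$ is unbounded as $\sigma\to0$. This gap is widely believed to be intrinsic, but the evidence concerns special families of procedures, such as local search \cite{GZ} and low-degree polynomial tests \cite{FP}.

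A second approach is Stochastic Approximation, which discards each observation after using it and keeps only $O(n)$ numbers. Juditsky, Kulunchakov and Tsyntseus \cite{JKT}, improving on the $s^2\ln n$ observations per stage needed in \cite{ANW}, showed that multistage Stochastic Mirror Descent works with the sample size of the Lasso, up to logarithmic factors; see also \cite{IBJP}. It is then natural to ask for the limit of this approach. How few observations can \emph{any} method with such a memory use? What is gained from more memory, or from reading the data again?

Known lower bounds do not answer these questions. The bounds for sparse estimation in \cite{SD,BGMNW} are informative when the memory, or the communication per machine, is below the dimension, so they do not constrain a method which stores its iterate. Lower bounds for superlinear memory were proved for parity learning \cite{Raz,LTWY} and for dense linear problems \cite{SSV,DKS,OAI}. They hold up to constant factors, for memory at most quadratic in the number of unknowns. Related testing problems are treated in \cite{GHPS,MST}.

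Our goal is to find the exact answer for all memory sizes between that of Stochastic Approximation and that of the full data set. Let us describe it for model \eqref{lin}. Let $s=n^a$ with $0<a<1$, let the memory be $M=n^b$ bits with $b>1$, and put
\[
k=\min\{n,\max\{s,M/s\}\}.
\]
Each threshold below is exact up to a factor $1+o(1)$. Above it the squared error tends to zero, and below it no estimate is asymptotically better than $\widehat x=0$.
\begin{itemize}
\item With any number of passes between $2$ and $n^{o(1)}$, the threshold is
\[
\max\big\{2(1+\sigma^2)s\ln(n/k),\;N_{\inf}\big\}.
\]
\item With one pass, the threshold is
\[
2(1+\sigma^2)s\ln(n/k)+\frac{2s\ln(k/s)}{\ln(1+\sigma^{-2})}.
\]
\item With an arbitrary number $P$ of passes, nothing can be recovered below $N_{\rm alg}$ as long as $PM\le s^2$.
\end{itemize}
Thus for $a>1/2$ the conjectured computational threshold is an actual discontinuity of the required memory. Just above $N_{\rm alg}$, $O(n\ln n)$ bits suffice; just below it, $s^2$ bits do not. For $a<1/2$, on the other hand, nearly linear memory is enough to go below $N_{\rm alg}$ if exponential time is allowed.

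Section~\ref{sec:prob} states the problem. The algorithm is described in Section~\ref{sec:alg}, and the lower bound, which is the main contribution, in Section~\ref{sec:low}. Section~\ref{sec:main} combines them, and Section~\ref{sec:app} treats examples. Proofs are given in the appendix.

\section{Sparse recovery with limited memory}
\subsection{Problem statement}\label{sec:prob}
Let $\varrho(\cdot|z)$, $z\in\bR$, be probability densities with respect to a $\sigma$-finite measure on $\bR$. Throughout, $\zeta$ is a standard normal variable or vector, independent of everything else. Let $z\sim\cN(0,1)$ and $\eta\sim\varrho(\cdot|z)$, and let $\varrho(\eta)$ be the marginal density of $\eta$. Put
\[
\psi(\eta)=\bE\{z|\eta\},\quad \beta=\bE\{\psi^2(\eta)\},\quad
I=\bE\Big\{\ln\frac{\varrho(\eta|z)}{\varrho(\eta)}\Big\},\quad
\Gamma(\eta)=\ln\sup_{z}\frac{\varrho(\eta|z)}{\varrho(\eta)}.
\]
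Unless stated otherwise, $\varrho$ does not depend on $n$ and satisfies two assumptions.

\paragraph{Assumption [A1].} \emph{The function $\varrho(\eta|\cdot)$ is log-concave for every $\eta$, and $\beta>0$.}
\paragraph{Assumption [A2].} \emph{$\bE\{e^{c\Gamma(\eta)}\}<\infty$ for some $c>0$.}

\paragraph{Remarks.} Log-concavity means that maximum likelihood is a convex stochastic optimization problem. Assumption A2 holds in model \eqref{lin} and whenever $\eta$ takes finitely many values. We have $\beta/2<I<\infty$. Indeed, $I\le\bE\{\Gamma(\eta)\}$, and $I-\beta/2$ is the mean Kullback--Leibler divergence of the law of $z$ given $\eta$ from $\cN(\psi(\eta),1)$. It is positive because the mean conditional variance of $z$ is $1-\beta<1$.

\paragraph{Signals and algorithms.} Fix $a\in(0,1)$ and let $s=\lfloor n^a\rfloor$. For $U\subset[n]=\{1,\dots,n\}$ put $x^U=s^{-1/2}\mathbf 1_U$. The signal is $x_*=x^S$, where $S$ is a uniformly random set of cardinality $s$. The norm $\|\cdot\|$ is Euclidean.

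An \emph{$(M,P)$-algorithm} reads the observations \eqref{model} $P$ times, in the order $1,\dots,N$. Between two observations its state is a string of $M$ bits. The new state is an arbitrary measurable function of the old state, the current observation, the position in the stream and a random seed independent of the signal and the data. The estimate $\widehat x$ is a function of the final state and the seed. We put
\[
\Risk(N,M,P)=\inf\bE\{\|\widehat x-x_*\|^2\},
\]
the infimum being over all $(M,P)$-algorithms. The estimate $\widehat x=0$ has risk $1$. A random permutation of the coordinates makes the risk of an algorithm independent of $S$. Hence $\Risk$ is also the minimax risk, and any prior on $S$ may be used to bound it from below.

For fixed $\alpha>0$ and $b>1$ we set
\begin{equation}\label{scal}
N=\lceil\alpha s\ln n\rceil,\qquad M=\lfloor n^b\rfloor,\qquad \kappa=\min\{1,\max\{a,b-a\}\},
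\end{equation}
\begin{equation}\label{thr}
\alpha_1=\frac{2(1-\kappa)}{\beta}+\frac{\kappa-a}{I},\qquad
\alpha_2=\max\Big\{\frac{2(1-\kappa)}{\beta},\,\frac{1-a}{I}\Big\}.
\end{equation}
Limits are taken as $n\to\infty$, and ``w.h.p.'' means with probability tending to $1$.

\subsection{Screening and search algorithm}\label{sec:alg}
For $0\le\omega\le1$ let
\[
h_\omega(\eta,w)=\bE_\zeta\{\varrho(\eta\,|\,w+\sqrt{1-\omega}\,\zeta)\}/\varrho(\eta).
\]
This is the likelihood ratio of a response when a fraction $\omega$ of the signal is specified and the rest is treated as noise. For a set of observations and $|U|\le s$ put
\begin{equation}\label{Lam}
\Lambda(U)=\prod_i h_{|U|/s}(\eta_i,\phi_i^Tx^U).
\end{equation}
The algorithm combines correlation screening \cite{FL} with a likelihood search (cf.\ \cite{SC,RXZ}). Its parameters are an integer $k\ge s$, a small $\eps>0$ and a finite partition of the response space.

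\paragraph{Algorithm 1.}
\begin{enumerate}
\item \emph{Screening.} Accumulate $u=\sum_{i\le N_1}\psi(\eta_i)\phi_i$. Let $C$ be the set of indices of the $k$ largest entries of $u$. If $k=s$, output $x^C$.
\item \emph{Search.} For $N_2$ observations, store the entries $\phi_{ij}$, $j\in C$, and the cell of the partition containing $\eta_i$. Output $x^{\widehat U}$, where $\widehat U$ maximizes $\Lambda(U)$, computed for the quantized responses, over $U\subset C$ with $|U|=\lfloor(1-\eps)s\rfloor$.
\end{enumerate}
With one pass, the two steps use disjoint parts of the sample, so that $N_1+N_2=N$. With two passes, $N_1=N_2=N$. All numbers are rounded to multiples of $n^{-3}$.

\begin{proposition}\label{pr:up}
In the setting \eqref{scal}, Algorithm 1 yields $\Risk(N,M,1)\to0$ if $\alpha>\alpha_1$, and $\Risk(N,M,2)\to0$ if $\alpha>\alpha_2$.
\end{proposition}

\subsection{Lower bound for interactive protocols}\label{sec:low}
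We prove the lower bound in a stronger model. Split $N=Tm$ observations into $T$ blocks of size $m$, held by $T$ machines. In a \emph{$B$-bit protocol} the machines write $B$ bits in total on a common board. The bits already written determine who writes next, and the next bit is a function of those bits and of the writer's block. The number of rounds is unrestricted. Once its seed is fixed, an $(M,P)$-algorithm is a protocol with $B=PTM$: each machine runs the algorithm on its block and writes down the state.

Take $s$ disjoint groups of $q=\lfloor n/s\rfloor$ coordinates. Let $X$ be the set of signals $x^U$ with exactly one nonzero entry in each group. For $G\subset[s]$, let $x_G$ be $x$ with the entries outside the groups of $G$ set to zero. We call a distribution $\mu$ on $X$ \emph{$(G,p)$-spread} if $x_G$ is constant under $\mu$ and
\[
\mu\{x:\,x_{G'}=y_{G'}\}\le p^{|G'|}\qquad\forall\,y\in X,\ G'\subset[s]\setminus G.
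\]

\begin{theorem}\label{th:low}
Let $\kappa\in[a,1)$ be arbitrary, let $\alpha,\delta>0$ satisfy $\alpha\beta/2\le1-\kappa-5\delta$, and put $p=n^{a-\kappa-\delta}$. Let $N=Tm=(\alpha+o(1))s\ln n$. The model $\varrho$ may depend on $n$, provided that it is log-concave in $z$, that $\bE\{\psi^2(\eta)\}\le\beta$, and that $N\,\Prob\{\Gamma(\eta)>\Gamma_n\}\to0$ for some $\Gamma_n\ge1$. Suppose that
\[
\Gamma_n\ln^2n\le T\le n^{o(1)},\qquad B\le n^{\kappa+a+o(1)},
\]
and let $x_*$ be uniform on $X$. Then for every $\eps>0$ and every $B$-bit protocol there is a partition of $X$, determined by the responses and the transcript, with the following property. W.h.p., the conditional law of $x_*$ given all responses, the transcript and the cell containing $x_*$ is $(G,p)$-spread for some $G$ with $|G|\le\eps s$.
\end{theorem}

\paragraph{Remark.} The proof has two parts. First, while the posterior is spread, the probability of any message about a block exceeds its probability in a \emph{linearized} model, or in pure noise, by a factor at most $e^{\eps m}$ (Lemma~\ref{lem:dom}). In the linearized model, the unknown part of the signal only shifts the means of the regressors. The loss is arbitrarily small per observation, and this is why we obtain exact constants.

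Second, we show that the posterior remains spread. The order of the bits must be used here, because $x_*$ is a short message which every machine can verify. We prove that the number of identified groups cannot jump from a tiny value to a large one when one bit is written. We then exclude intermediate values by linearizing again, around the identified part of the signal.

The partition into spread pieces is the density-restoring partition of \cite{GPW}. Using a high moment to discount the length of a message is familiar from \cite{Raz,SSV}. In Gaussian regression, copies of the signal and their successive distances to spans are used for this purpose in \cite{OAI}, with a loss of constant order per observation.

\subsection{Exact thresholds}\label{sec:main}
\begin{theorem}\label{th:main}
Suppose that Assumptions A1 and A2 hold, and let $N,M,\alpha_1,\alpha_2$ be as in \eqref{scal} and \eqref{thr}.
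\begin{enumerate}
\item[(i)] If $2\le P\le n^{o(1)}$, then $\Risk(N,M,P)\to1$ for $\alpha<\alpha_2$, and $\Risk(N,M,P)\to0$ for $\alpha>\alpha_2$.
\item[(ii)] $\Risk(N,M,1)\to1$ for $\alpha<\alpha_1$, and $\Risk(N,M,1)\to0$ for $\alpha>\alpha_1$.
\item[(iii)] Let $\alpha<2(1-a)/\beta$. Then $\Risk(N,M',P)\to1$ for any sequences $M',P$ such that $PM'\le n^{b'}$ with a fixed $b'<1+a-\alpha\beta/2$. In particular, this holds if $PM'\le s^2$.
\end{enumerate}
\end{theorem}

\paragraph{Remarks.} Since $\beta/2<I$, we have $\alpha_2<\alpha_1$ exactly when $a<\kappa<1$. Two passes attain the information-theoretic threshold as soon as $\kappa\ge1-(1-a)\beta/(2I)$. One pass attains it only when $b\ge1+a$, that is, when essentially the whole sample can be stored.

The lower bounds hold a fortiori for the minimax risk over all $s$-sparse unit vectors, whereas the upper bounds use the equality of the nonzero entries. The search step takes exponential time. When $P$ is polynomially large, we do not know whether the bound in (iii) is attained.

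\section{Applications}\label{sec:app}
\subsection{Sparse linear regression}
In model \eqref{lin},
\[
\beta=\frac1{1+\sigma^2},\qquad I=\tfrac12\ln(1+\sigma^{-2}),\qquad \Gamma(\eta)=I+\frac{\eta^2}{2(1+\sigma^2)},
\]
and Theorem~\ref{th:main} gives the thresholds announced in the introduction. The gap in \eqref{two} is widest when the noise vanishes, and this case is also covered.

\begin{proposition}\label{pr:small}
In model \eqref{lin}, let $\sigma=\sigma_n\to0$ with $\ln(1/\sigma_n)\le n^{o(1)}$. In the setting \eqref{scal}, and for $1\le P\le n^{o(1)}$, $\Risk(N,M,P)$ tends to $1$ if $\alpha<2(1-\kappa)$ and to $0$ if $\alpha>2(1-\kappa)$.
\end{proposition}

For example, if $\sigma$ is polynomially small, then $N_{\inf}=O(s)$. Yet every algorithm with $n^{1+o(1)}$ bits of memory and $n^{o(1)}$ passes needs
\[
N\ge(2-o(1))\,s\ln\min\{s,n/s\}
\]
(let $b\downarrow1$). This class contains the method of \cite{JKT}. It also contains proximal gradient methods, iterative thresholding and message passing run for $n^{o(1)}$ iterations, with numbers stored to $n^{o(1)}$ digits in each case. Some restriction on $\sigma$ is necessary, since one noiseless observation determines a binary signal.

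\subsection{Binary responses}
Logistic and probit regression satisfy A1 and A2. So does one-bit compressed sensing, $\eta_i=\mathrm{sign}(\phi_i^Tx_*)$, for which $\beta=2/\pi$ and $I=\ln2$. In this case
\[
\alpha_1=\pi(1-\kappa)+\frac{\kappa-a}{\ln2},\qquad \alpha_2=\max\Big\{\pi(1-\kappa),\frac{1-a}{\ln2}\Big\}.
\]
For $s=n^{2/3}$ these formulas give the following values.
\begin{center}
\begin{tabular}{l|ccc}
&$1<b\le4/3$&$b=3/2$&$b\ge5/3$\\\hline
one pass&1.047&0.764&0.481\\
$2$ to $n^{o(1)}$ passes&1.047&0.524&0.481
\end{tabular}
\end{center}

\subsection{Distributed estimation}
\begin{proposition}\label{pr:dist}
Under Assumptions A1 and A2, let $N=(\alpha+o(1))s\ln n$ observations be split equally among $T$ machines, where $\ln^4n\le T\le n^{o(1)}$. Consider estimates computed from the transcript of a randomized $\lfloor n^b\rfloor$-bit protocol, $b>1$. Their optimal risk tends to $1$ if $\alpha<\alpha_2$. If $\alpha>\alpha_2$, it tends to $0$, and two rounds of communication suffice.
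\end{proposition}

\appendix
\section{Proofs}
\subsection{Proof of Proposition \ref{pr:up}}
Let $w\sim\cN(0,\omega)$, $z=w+\sqrt{1-\omega}\,\zeta$ and $\eta\sim\varrho(\cdot|z)$. Denote by $I(\omega)=\bE\{\ln h_\omega(\eta,w)\}$ the mutual information between $w$ and $\eta$. The next lemma uses A2 but not log-concavity.

\begin{lemma}\label{lem:lik}
Let $x_*=x^S$, and let $\Lambda$ be computed from $N'=O(s\ln n)$ observations.
\begin{enumerate}
\item[(i)] $I(j/s)/j$ is nondecreasing in $1\le j\le s$, and $I(\omega)\to I(1)=I$ as $\omega\to1$.
\item[(ii)] For every $\eps>0$, w.h.p.\ $|\ln\Lambda(U)-N'I(|U|/s)|\le\eps s\ln n$ for all $U\subset S$.
\item[(iii)] Given the responses and the entries $\phi_{ij}$, $j\in S$, the expectation of $\Lambda(U)$ is $\Lambda(U\cap S)$.
\end{enumerate}
\end{lemma}
\paragraph{Proof.} Write $z$ as a sum of $s$ i.i.d.\ normal variables $\xi_1,\dots,\xi_s$. Then $I(j/s)-I((j-1)/s)$ is the mutual information between $\xi_j$ and $(\eta,\xi_1,\dots,\xi_{j-1})$, which is nondecreasing in $j$ by exchangeability. The limit in (i) follows from $I(\omega)\le I$ and lower semicontinuity of mutual information.

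For $U\subset S$, each factor $h$ of $\Lambda(U)$ satisfies $\ln h\le\Gamma(\eta_i)$ and $\bE\{1/h\}\le1$. So $|\ln h|$ has an exponential moment which is bounded uniformly in $|U|$. By Bernstein's inequality, the bound in (ii) fails for a given $U$ with probability at most $2e^{-c_\eps s\ln n}$, and there are $2^s$ such sets. Claim (iii) holds because the entries $\phi_{ij}$, $j\notin S$, are conditionally i.i.d.\ standard normal.\qed

\paragraph{Proof of the proposition.}
{\bf 1$^o$.} Let $k=\lfloor n^{\kappa'}\rfloor$ with $a\le\kappa'<1$, and let $N_1\ge\alpha's\ln n$ with $\alpha'\beta>2(1-\kappa')$. Write $\psi_i=\psi(\eta_i)$, $\psi=(\psi_i)_{i\le N_1}$ and $z_i=\phi_i^Tx_*$. The component of $\phi_i$ orthogonal to $x_*$ is independent of $(z_i,\eta_i)$. Therefore
\[
\frac u{\|\psi\|}=\frac{\sum_i\psi_iz_i}{\|\psi\|}\,x_*+(I_n-x_*x_*^T)\zeta,
\]
and the coefficient of $x_*$ is $(1+o(1))\sqrt{\beta N_1}$ in probability. Fix $c\in(1-\kappa',\alpha'\beta/2)$. W.h.p., the level $\sqrt{2c\ln n}$ is exceeded by $s-o(s)$ entries in $S$ and by $o(k)$ entries outside $S$. Hence $|C\cap S|=s-o(s)$ w.h.p. If $\kappa=a$, we take $\kappa'=a$ and are done.

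\noindent{\bf 2$^o$.} Let $\Omega=[n]$ in the two-pass version. In the one-pass version let $\Omega=C$, and condition on $C$, which is independent of the observations used in the search. Suppose that for some $c>0$
\begin{equation}\label{search}
N_2I\ge s\ln(|\Omega|/s)+2cs\ln n.
\end{equation}
Put $s'=\lfloor(1-\eps)s\rfloor$ and $\omega=s'/s$. Mutual information is the supremum of its values over finite partitions. So, for a fine partition and all small $\eps$, the quantized model satisfies $N_2I(\omega)\ge s\ln(|\Omega|/s)+cs\ln n$. We apply Lemma~\ref{lem:lik} to this model.

We have $\binom{|\Omega|}{j}\le e^s(|\Omega|/s)^j$. By part (iii) of the lemma, Markov's inequality and a union bound over the $2^s$ values of $U\cap S$, w.h.p.
\[
\Lambda(U)\le e^{2s}(|\Omega|/s)^{s'-|U\cap S|}\Lambda(U\cap S)\qquad\forall\,U\subset\Omega,\ |U|=s'.
\]
By 1$^o$, $C$ contains a subset of $S$ of cardinality $s'$. So $\ln\Lambda(\widehat U)\ge N_2I(\omega)-o(s\ln n)$ by part (ii). Let $|\widehat U\cap S|=\vartheta s'$. Since $I(\vartheta\omega)\le\vartheta I(\omega)$, the two bounds give
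\[
(1-\vartheta)\big[N_2I(\omega)-s'\ln(|\Omega|/s)\big]\le o(s\ln n).
\]
Thus $\vartheta\to1$ in probability. The risk is at most $\eps+o(1)$, and $\eps$ is arbitrarily small.

\noindent{\bf 3$^o$.} Let $\kappa>a$, and take $\kappa'<\kappa$ close to $\kappa$. If $\alpha>\alpha_2$, then $N_1=N_2=N$ satisfies both the condition of 1$^o$ and \eqref{search} with $|\Omega|=n$. If $\alpha>\alpha_1$, we can split $N=N_1+N_2$ so that both hold with $|\Omega|=k$.

W.h.p.\ all stored numbers are polynomially bounded and $|\phi_{ij}|\le\ln n$. The memory used is $O((n+kN)\ln n)\le M$ bits. Rounding changes the entries of $u$ by $o(1)$. In the quantized model $h_\omega$ is the Gaussian smoothing of a bounded nonnegative function, so $|\partial_w\ln h_\omega|\le C_\eps(1+|w|)$. Hence rounding changes every $\ln\Lambda(U)$ with $|U|=s'$ by $o(1)$ as well.\qed

\subsection{Proof of Theorem \ref{th:low}}
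Statements in this section hold for $n$ large enough, uniformly over protocols. We may assume that $s\le B\le n^2$. We denote by $\Pi_V$ the orthogonal projector onto a subspace $V$.

The responses are independent of $x_*$, and $\bE\{\psi^4(\eta)\}\le3$. Hence, with $\psi_i=\psi(\eta_i)$ and $\psi=(\psi_i)_{i\le N}$, w.h.p.
\begin{equation}\label{good}
\tfrac12\|\psi\|^2\le(1-\kappa-4\delta)s\ln n,\qquad m\max_i\Gamma(\eta_i)\le s.
\end{equation}
\emph{We fix responses satisfying \eqref{good} and condition on them throughout.} Let $Q$ be the law under which the regressors are i.i.d.\ $\cN(0,I_n)$, and let $P_x$ be their conditional law when $x_*=x$. Under $P_x$ they are independent, and $\phi_i$ has density $\varrho(\eta_i|\phi_i^Tx)/\varrho(\eta_i)$ with respect to $Q$. We use the same symbols for the laws of a single block. By \eqref{good},
\begin{equation}\label{oneblock}
dP_x/dQ\le e^s\quad\mbox{on each block.}
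\end{equation}

\subsubsection*{Spread distributions}
\begin{lemma}[cf.\ \cite{GPW}]\label{lem:part}
For every distribution $\mu$ on $X$, the set $X$ can be partitioned into a remainder of mass at most $e^{-s}$ and cells with the following property. The conditional law on each cell is $(G,p)$-spread for some $G$, and the value $y_G$ of $x_G$ on the cell satisfies $\mu\{x_G=y_G\}\ge e^{-s}p^{|G|}$.
\end{lemma}
\paragraph{Proof.} Start with $R=X$. While $\mu(R)>e^{-s}$, choose an inclusion-maximal $G$ for which some $y$ has $\mu\{x_G=y_G\,|\,R\}\ge p^{|G|}$; the empty set has this property. Make $R\cap\{x_G=y_G\}$ a cell and remove it from $R$. The cell is spread by the maximality of $G$.\qed

\medskip
Since $pq>1$, the uniform distribution has a single cell, with $G=\emptyset$.

\begin{lemma}\label{lem:sub}
Let $\eps>0$ be fixed and $d\le n^{\kappa+o(1)}$. If $\mu$ is $(G,p)$-spread and $\dim V\le d$, then
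\[
\mu\{\|\Pi_V(x-x_G)\|^2>\eps\}\le e^{-3s}.
\]
\end{lemma}
\paragraph{Proof.} Put $\lambda=5/\eps$ and $t=\sqrt{2\lambda}\,\Pi_V\zeta$, and let $U$ be the support of $x-x_G$. For real $r$ we have $e^r\le e(1+r^2e^{|r|})$. Expanding the product and using $\mu\{U'\subset U\}\le p^{|U'|}$, we get
\[
\bE_\mu\big\{e^{\lambda s\|\Pi_V(x-x_G)\|^2}\big\}=\bE_\zeta\bE_\mu\Big\{\prod_{j\in U}e^{t_j}\Big\}
\le e^s\,\bE_\zeta\Big\{\prod_{j=1}^ne^{f(t_j)}\Big\},\qquad f(r)=\ln(1+pr^2e^{|r|}).
\]
Note that $f(r)\le\min\{pr^2e^{|r|},2|r|\}$. As $p\to0$, this gives $f(r)\le r^2/(8\lambda)$ for all $r$.

Let $c_j=\|\Pi_Ve_j\|^2\le1$ and $v_j=\Pi_Ve_j/\sqrt{c_j}$, omitting the indices with $c_j=0$. Then $\sum_jc_jv_jv_j^T=\Pi_V$ and $\sum_jc_j\le d$. For such a system the geometric Brascamp--Lieb inequality \cite{Ball} states that
\[
\bE\Big\{\prod_jF_j(v_j^T\zeta)^{c_j}\Big\}\le\prod_j\big(\bE\{F_j(\zeta_1)\}\big)^{c_j}\qquad\mbox{for all }F_j\ge0.
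\]
Take $F_j(r)=\exp\{f(\sqrt{2\lambda c_j}\,r)/c_j\}$. From $e^y\le1+ye^y$ and the two bounds on $f$,
\[
\bE\{F_j(\zeta_1)\}\le1+2\lambda p\,\bE\big\{\zeta_1^2e^{\sqrt{2\lambda}|\zeta_1|+\zeta_1^2/4}\big\}=1+C_\lambda p.
\]
The exponential moment above is therefore at most $e^{s+C_\lambda pd}\le e^{2s}$, because $pd=o(s)$. Markov's inequality completes the proof.\qed

\subsubsection*{The linearized model}
We use one consequence of log-concavity. If a law has a log-concave density with respect to $\cN(0,1)$, then it and all its exponential tilts have variance at most $1$ \cite{BL}. A variable $y$ with this law is therefore \emph{sub-Gaussian} in the sense that $\bE\{e^{c(y-\bE y)}\}\le e^{c^2/2}$ for all real $c$.

Let $G\subset[s]$ with $\omega=|G|/s\le1/2$, and let $r=\sqrt{1-\omega}$. For $x\in X$ write
\[
x=x_G+rv,\quad\|v\|=1,\qquad w_i=\phi_i^Tx_G,\qquad z_i=\phi_i^Tv.
\]
Under $P_x$, the variable $w_i$ has density $h_i=h_\omega(\eta_i,w_i)$ with respect to its law under $Q$. Given $w_i$, the variable $z_i$ has a log-concave density with respect to $\cN(0,1)$. Denote its conditional mean by $\chi_i=\chi_i(w_i)$, and define $\ell_i$, which depends on $w_i$, by
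\begin{equation}\label{fact}
\frac{\varrho(\eta_i|w_i+rz_i)}{\varrho(\eta_i)}=h_i\,e^{\chi_iz_i-\chi_i^2/2}\,\ell_i(z_i).
\end{equation}
The \emph{linearized model} $Q^G_x$ is obtained by deleting the factors $\ell_i$. In this model $w_i$ keeps its law, and $z_i\sim\cN(\chi_i,1)$ given $w_i$. For $G=\emptyset$ we have $h_i=1$ and $\chi_i=\psi_i$, so that $\phi_i\sim\cN(\psi_ix,I_n)$ under $Q_x^\emptyset$.

\begin{lemma}\label{lem:row}
(i) $\bE_\zeta\{\ell_i(c+\zeta)\}\le1$ for all real $c$.

(ii) For $\omega>0$ write $w_i=\omega\psi_i+\sqrt\omega\,t_i$. Under both $P_x$ and $Q_x^G$, the $t_i$ are independent and $\bE\{e^{t_i^2/4}\}\le\sqrt2$. Moreover, $|\chi_i|\le r[\,|\psi_i|+2\sqrt\omega(|t_i|+1)]$.

(iii) For $0<\lambda\le1/2$, $\ \bE_Q\{h_i^{1+\lambda}\}\le\exp\{\lambda[(1+2\lambda)\omega\psi_i^2/2+2\omega^2]\}$.
\end{lemma}
\paragraph{Proof.} We drop the index $i$. Unmarked expectations are under $P_x$.

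(i) The left-hand side equals $\bE\{e^{(c-\chi)(z-\chi)-(c-\chi)^2/2}\,|\,w\}$, which is at most $1$ by sub-Gaussianity.

(ii) The variable $y=\phi^Tx-\psi$ is centered and sub-Gaussian, and $t=\sqrt\omega\,y+r\zeta$ in distribution. So $t$ is centered and sub-Gaussian, and $\bE\{e^{t^2/4}\}=\bE\{e^{t\zeta/\sqrt2}\}\le\sqrt2$. Differentiation gives $\chi'(w)=(\mathrm{Var}(z|w)-1)/r$, so $\chi$ is $1/r$-Lipschitz. Its mean is $\bE\{z\}=r\psi$. Hence $|\chi-r\psi|\le\sqrt\omega(|t|+1)/r$, and it remains to use $r^2\ge1/2$.

(iii) Let $g_\omega$ be the density of $t$ with respect to $\cN(0,1)$. From
\[
-\frac{(t-\sqrt\omega\,y)^2}{2r^2}\le-t(t-\sqrt\omega\,y)+\frac{r^2t^2}2
\]
and the sub-Gaussianity of $y$, we get $g_\omega\le1/r$. Let $c_j$ be the expectation of the $j$-th normalized Hermite polynomial of $y$; note that $c_1=0$. Parseval's identity gives $\bE\{g_\omega(t)\}=1+\sum_{j\ge2}\omega^jc_j^2$. At $\omega=1/2$ this is at most $\sqrt2$, so for $\omega\le1/2$ it is at most $1+2\omega^2$. Finally, $h=\exp\{\sqrt\omega\psi t+\omega\psi^2/2\}g_\omega(t)$. By the Cauchy--Schwarz and Jensen inequalities,
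\[
\bE_Q\{h^{1+\lambda}\}=\bE\{h^\lambda\}\le e^{\lambda\omega\psi^2/2+\lambda^2\omega\psi^2}\big(\bE\{g_\omega(t)\}\big)^\lambda,
\]
which implies (iii).\qed

\medskip
The next lemma compares the true and linearized models on an arbitrary event.

\begin{lemma}\label{lem:dom}
Fix $\eps\in(0,1/2]$ and put $d=\lceil2B/(\eps m)\rceil+3$. Let $|G|\le s/2$, and let $\mu$ be a distribution on $X$ under which $x_G$ is constant and
\begin{equation}\label{evade}
\mu\{\|\Pi_Vv\|^2>\eps\}\le e^{-2s}\qquad\mbox{whenever }\dim V\le d.
\end{equation}
Then for every event $A$ depending on a single block,
\begin{equation}\label{dom}
2\,\bE_\mu\{P_x(A)\}\le e^{3\eps m}\big[\bE_\mu\{Q^G_x(A)\}+Q(A)\big]+4^{-B}.
\end{equation}
\end{lemma}
\paragraph{Proof.} {\bf 1$^o$.} Number the observations of the block $1,\dots,m$, and work under $Q$. Add an independent auxiliary regressor $\phi_0\sim\cN(0,I_n)$, let $z_0=\phi_0^Tv$, and put
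\[
F_x=\frac{dP_x}{dQ}\,e^{z_0-1/2}\,1\{z_0\le1\},\qquad \overline F_x=\frac{dQ_x^G}{dQ}\,e^{z_0-1/2}.
\]
Then $\bE_Q\{F_x1_A\}=P_x(A)/2$ and $\bE_Q\{\overline F_x1_A\}=Q_x^G(A)$. By \eqref{oneblock} and \eqref{fact},
\begin{equation}\label{twoF}
F_x\le e^{s+1/2},\qquad F_x\le\overline F_x\prod_{i=1}^m\ell_i(z_i).
\end{equation}
Since $x_G$ is constant, $w_i$, $h_i$, $\chi_i$ and $\ell_i$ are the same for all $x$ in the support of $\mu$. Let $\phi_i'$ be the part of $\phi_i$ outside the groups of $G$, and put
\[
u=\phi_0'+\sum_{i=1}^m\chi_i\phi_i',\qquad H^2=1+\sum_{i=1}^m\chi_i^2.
\]
Let $\cF$ be generated by $u$ and the regressor entries in the groups of $G$. Then $\overline F_x=e^{u^Tv-H^2/2}\prod_ih_i$ is $\cF$-measurable.

Given $\cF$, the remaining columns $(\phi_{0j},\dots,\phi_{mj})$ are independent Gaussian vectors with a common covariance matrix. On the last $m$ coordinates this matrix is $\Sigma=I_m-\chi\chi^T/H^2$. Thus $\Sigma\preceq I_m$ and $\det\Sigma=H^{-2}$; the auxiliary regressor serves to make $\Sigma$ nonsingular.

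\noindent{\bf 2$^o$.} Fix $x^1,\dots,x^d$ in the support of $\mu$, with corresponding unit vectors $v^1,\dots,v^d$. Let $\rho_j$ be the distance from $v^j$ to the span of $v^1,\dots,v^{j-1}$. Condition on $\cF$ and on all $\phi_i^Tv^l$ with $0\le i\le m$ and $l<j$. This determines $F_{x^1},\dots,F_{x^{j-1}}$.

The vector $(\phi_i^Tv^j)_{1\le i\le m}$ is then Gaussian, with some mean $c$ and covariance $\rho_j^2\Sigma$. If $\rho_j^2\ge1-\eps$, its density is at most $H\rho_j^{-m}\le He^{\eps m}$ times the density of $\cN(c,I_m)$. By \eqref{twoF} and Lemma~\ref{lem:row}(i), the conditional expectation of $F_{x^j}$ is then at most $He^{\eps m}\overline F_{x^j}$, whatever the value of $c$. If $\rho_j^2<1-\eps$, it is at most $e^{s+1/2}$. Both bounds are $\cF$-measurable. Applying them for $j=d,\dots,1$, we obtain
\[
\bE_Q\Big\{\prod_{j=1}^dF_{x^j}\Big|\cF\Big\}\le\prod_{j=1}^d\Big[He^{\eps m}\overline F_{x^j}+e^{s+1/2}1\{\rho_j^2<1-\eps\}\Big].
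\]
Now integrate over $x^d,\dots,x^1$ with respect to $\mu$, in this order, using \eqref{evade}. Put $F=\bE_\mu\{F_x\}$ and $D=n^2e^{\eps m}\bE_\mu\{\overline F_x\}+1$. On the event $\Omega=\{H\le n^2\}\in\cF$ we get
\[
\bE_Q\{F^d|\cF\}\le D^d.
\]

\noindent{\bf 3$^o$.} We have $F\le e^{\eps m}D+F^d/(e^{\eps m}D)^{d-1}$. Therefore
\begin{align*}
\tfrac12\bE_\mu\{P_x(A\cap\Omega)\}&\le e^{\eps m}\bE_Q\{D1_A\}+e^{-\eps m(d-1)}\bE_Q\{D\}\\
&\le n^2e^{2\eps m}\big[\bE_\mu\{Q_x^G(A)\}+Q(A)\big]+2n^2e^{-2B-\eps m}.
\end{align*}
By \eqref{good} and Lemma~\ref{lem:row}(ii), $P_x(\Omega^c)\le e^{-n^3}$. Since $m=n^{a+o(1)}$ and $B\le n^2$, \eqref{dom} follows.\qed

\medskip
For $J\subset[T]$, let $Q_x^{G,J}$ be the law under which the blocks are independent, those in $J$ follow $Q_x^G$, and the others follow $Q$. We show that in these models even an observer of all the data cannot place $x_G$ in a short list.

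\begin{lemma}\label{lem:list}
There are $\eps_2\in(0,1/2]$ and $c>0$, depending only on $\alpha$ and $\delta$, with the following property. Let $G\subset[s]$. Let either $G_0=\emptyset$, or $G_0=G$ and $|G|\le\eps_2s$. Draw $x$ uniformly from $X$, and draw the regressors from $Q_x^{G_0,J}$. If $\cL$ is a list of at most $e^sp^{-|G|}$ vectors determined by the regressors, then
\[
\Prob\{x_G\in\cL\}\le e^{3s}n^{-c|G|}.
\]
\end{lemma}
\paragraph{Proof.} Let $\omega=|G|/s$ and $\lambda=\delta/2$. Sums and products over $i$, and the norms $\|\psi\|$, $\|\chi\|$, $\|t\|$, refer to the observations in the blocks of $J$. Given $x_G$, the density of the regressors with respect to $Q$ is
\[
L=L_G\prod_{g\notin G}D_g,\qquad D_g=\frac1q\sum_{j\in\text{group }g}e^{\theta u_j-\theta^2/2}.
\]
Under $Q$, the $u_j$ are i.i.d.\ standard normal given the entries in the groups of $G$. The ingredients are as follows.
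\begin{itemize}
\item If $G_0=\emptyset$, then $L_G=\exp\{\sum_i\psi_i\phi_i^Tx_G-\omega\|\psi\|^2/2\}$, $\theta=\|\psi\|/\sqrt s$ and $u_j=\sum_i\psi_i\phi_{ij}/\|\psi\|$. Let $E$ be the sure event.
\item If $G_0=G\neq\emptyset$, then $L_G=\prod_ih_i$, $\theta=\|\chi\|/(r\sqrt s)$ and $u_j=\sum_i\chi_i\phi_{ij}/\|\chi\|$. Let $E=\{\|t\|^2\le9N\}$. By Lemma~\ref{lem:row}(ii), $\Prob(E^c)\le e^{-N}$, and $\theta\sqrt s\le\|\psi\|+8\sqrt{\eps_2N}$ on $E$.
\end{itemize}
When $\theta=0$, we simply have $D_g=1$.

For small $\eps_2$, \eqref{good} and $\kappa\ge a$ imply that $(1+\lambda)\theta^2/2\le\ln q$ on $E$. The moment $\bE_Q\{D_g^{1+\lambda}\}$ equals the mean of $D_g^\lambda$ when one of the $u_j$ is shifted by $\theta$. Separating that term and applying Jensen's inequality to the rest, we bound the moment by $q^{-\lambda}e^{\lambda(1+\lambda)\theta^2/2}+1\le2$.

Next, $\lambda^{-1}\ln\bE_Q\{L_G^{1+\lambda}\}$ equals $(1+\lambda)\omega\|\psi\|^2/2$ in the first case. In the second case it is at most $(1+2\lambda)\omega\|\psi\|^2/2+2N\omega\eps_2$, by Lemma~\ref{lem:row}(iii). For small $\eps_2$, we get in both cases
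\[
\bE_Q\{L^{1+\lambda}1_E\}\le2^s\,n^{\lambda(1-\kappa-5\delta/2)|G|}.
\]
If the regressors are drawn from $Q$ independently of $x$, the event $x_G\in\cL$ has probability at most $e^s(pq)^{-|G|}\le e^sn^{-(1-\kappa-3\delta/2)|G|}$. By H\"older's inequality,
\[
\Prob\{x_G\in\cL\}\le e^{-N}+(2e)^s\,n^{-\lambda\delta|G|/(1+\lambda)}.
\]
The claim follows with $c=\min\{\alpha/2,\lambda\delta/(1+\lambda)\}$.\qed

\paragraph{Proof of the theorem.}
{\bf 1$^o$.} With $\eps_2$ and $c$ from Lemma~\ref{lem:list}, choose $0<\eps_0\le\eps_1$ such that
\begin{equation}\label{epss}
\eps_1\le\min\{\eps,\eps_2/3\},\qquad 18\alpha\eps_1<c\eps_2,\qquad 6\alpha\eps_0<c\eps_1.
\end{equation}
Let $\pi_l$ be the first $l$ bits of the transcript. The regressors which produce a prefix $\pi$ form a product set $A_1(\pi)\times\dots\times A_T(\pi)$. Thus $P_x(\pi)=\prod_tP_x(A_t(\pi))$, and similarly for $Q_x^{G,J}$. Writing one bit changes only the writer's factor.

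Partition the posterior of $x_*$ given $\pi_l$ as in Lemma~\ref{lem:part}. Let $\mathcal G_l$ be the set $G$ of the cell containing $x_*$. We have $\mathcal G_0=\emptyset$. It suffices to show that w.h.p.\ $\mathcal G_l$ is defined and $|\mathcal G_l|\le\eps_1s$ for all $l\le B$.

\noindent{\bf 2$^o$.} Call step $l$ \emph{regular} if $x=x_*$ is not in the remainder and if, for all $t$ and $A=A_t(\pi_l)$,
\begin{align}
P_x(A)&\le e^{3\eps_0m}\big[Q_x^{\mathcal G_l}(A)+Q(A)\big]&&\mbox{when }|\mathcal G_l|\le s/2,\label{reg1}\\
P_x(A)&\le e^{9\eps_1m}\big[Q_x^{\emptyset}(A)+Q(A)\big]&&\mbox{when }|\mathcal G_l|\le\eps_1s.\label{reg2}
\end{align}
We claim that w.h.p.\ all steps are regular.

Fix $\pi_l$, $t$ and a cell with $|G|\le s/2$. Consider the points of the cell which violate \eqref{reg1} and have $P_x(A)\ge4^{-B}$. Suppose that their conditional mass is at least $e^{-s}$, and let $\mu$ be the posterior conditioned on them. The dimension $d$ in Lemma~\ref{lem:dom} is at most $n^{\kappa+o(1)}$. Since $\|\Pi_Vv\|^2\le2\|\Pi_V(x-x_G)\|^2$, Lemma~\ref{lem:sub} shows that $\mu$ satisfies \eqref{evade} with $\eps_0$. But every point in the support of $\mu$ has
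\[
2P_x(A)>e^{3\eps_0m}\big[Q_x^G(A)+Q(A)\big]+4^{-B},
\]
which contradicts \eqref{dom}. So these points have conditional mass less than $e^{-s}$.

The same argument applies to \eqref{reg2}. We use Lemma~\ref{lem:dom} with the empty set and $3\eps_1$, together with the bound $\|\Pi_Vx\|^2\le2\eps_1+2\|\Pi_V(x-x_G)\|^2$.

Finally, if $P_x(A_t(\pi_l))<4^{-B}$ for some $t$, then $P_x(\pi_l)<4^{-B}$. This has probability at most $2^{-B}$, as there are at most $2^B$ prefixes of length $l$. So the probability that some step is irregular is at most $(B+1)[(2T+1)e^{-s}+2^{-B}]\to0$.

\noindent{\bf 3$^o$.} For $1\le l\le B$ and $|G|>\eps_1s$, let $E_{l,G}$ be the event that steps $l-1$ and $l$ are regular, $|\mathcal G_{l-1}|\le\eps_1s$ and $\mathcal G_l=G$. This event is determined by $(x_*,\pi_l)$. On it, by Lemma~\ref{lem:part}, $(x_*)_G$ belongs to the list of values whose posterior probability given $\pi_l$ is at least $e^{-s}p^{|G|}$. This list is determined by $\pi_l$ and has at most $e^sp^{-|G|}$ elements.

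Suppose first that $|G|\le\eps_2s$. Multiplying \eqref{reg1} over the blocks, we see that every pair $(x,\pi_l)$ in $E_{l,G}$ satisfies
\[
P_x(\pi_l)\le e^{3\eps_0N}\sum_{J\subset[T]}Q_x^{G,J}(\pi_l).
\]
Sum over these pairs with weight $|X|^{-1}$. Lemma~\ref{lem:list} with $G_0=G$ gives
\[
\Prob(E_{l,G})\le2^Te^{3\eps_0N+3s}\,n^{-c\eps_1s}.
\]

Suppose now that $|G|>\eps_2s$. For the machine which writes bit $l$ we use \eqref{oneblock}. For every other machine $A_t(\pi_l)=A_t(\pi_{l-1})$, and we use \eqref{reg2} at step $l-1$. This gives
\[
P_x(\pi_l)\le e^{9\eps_1N+s}\sum_{J\subset[T]}Q_x^{\emptyset,J}(\pi_l).
\]
By Lemma~\ref{lem:list} with $G_0=\emptyset$,
\[
\Prob(E_{l,G})\le2^Te^{9\eps_1N+4s}\,n^{-c\eps_2s}.
\]

By \eqref{epss}, both bounds are at most $n^{-c's}$ for some $c'>0$. There are at most $B2^s$ pairs $(l,G)$, so w.h.p.\ none of the events $E_{l,G}$ occurs. Together with 2$^o$, this shows by induction on $l$ that w.h.p.\ $|\mathcal G_l|\le\eps_1s$ for all $l\le B$.\qed

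\subsection{Proof of Theorem \ref{th:main}}
The upper bounds are given by Proposition~\ref{pr:up}. For the lower bounds we need to know that a spread signal cannot be estimated, even from some additional observations which are stored in full. The argument is a form of the planting trick (cf.\ \cite{ACO,MNSZ}).

\begin{lemma}\label{lem:noth}
Fix $\eps,\tau>0$. Let $x_*\sim\mu$, where $\mu$ is $(G,p)$-spread with $|G|\le\eps s$ and $p\ge1/n$. Suppose that $\ln(1/p)-N'I/s\ge\tau\ln n$. Then every estimate based on $N'$ observations has risk at least $1-3\eps/\tau-o(1)$, uniformly in $\mu$. For $N'=0$, no assumption on $\varrho$ is needed.
\end{lemma}
\paragraph{Proof.} Let $x'$ be drawn from the posterior, independently of $x_*$ given the data. The Bayes risk equals $1-\bE\{x_*^Tx'\}$.

The posterior weight of $x^U$ is $\mu(x^U)\Lambda(U)/Z$, where $Z$ is the normalizing sum. This $Z$ is the density of the data with respect to the law under which regressors and responses are independent. Hence $\Prob\{Z<e^{-s}\}\le e^{-s}$.

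Let $Z_{G'}$ be the part of $Z$ due to signals which agree with $x_*$ exactly on the groups of $G'$. Their $\mu$-mass is at most $p^{|G'|-|G|}$. By Lemma~\ref{lem:lik}, Markov's inequality and a union bound, w.h.p.\ for all $G'\subset[s]$,
\[
Z_{G'}/Z\le e^{2s}p^{|G'|-|G|}\exp\{N'I|G'|/s+\eps s\ln n\}\le e^{2s}n^{2\eps s-\tau|G'|}.
\]
The sum of these bounds over $|G'|\ge3\eps s/\tau$ tends to $0$. So $x_*^Tx'\le3\eps/\tau$ w.h.p.\qed

\paragraph{Proof of the theorem.} Let $x_*$ be uniform on $X$. By averaging, we may fix the seed of the algorithm.

\noindent{\bf 1$^o$.} If $\alpha<(1-a)/I$, apply Lemma~\ref{lem:noth} with $G=\emptyset$, $p=1/q$ and $N'=N$, and let $\eps\to0$. The risk tends to $1$ regardless of memory. This settles the case $\kappa=1$.

\noindent{\bf 2$^o$.} Let $\kappa\in[a,1)$, $\alpha<2(1-\kappa)/\beta$ and $PM\le n^{\kappa+a+o(1)}$. By A2 we may take $\Gamma_n=C\ln n$ and $T=\lceil\Gamma_n\ln^2n\rceil$. Append fewer than $T$ unused observations, so that $T$ divides $N$. The algorithm is then a protocol with $B=PTM$, and Theorem~\ref{th:low} applies with some $\delta>0$.

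Reveal the responses, the transcript and the cell containing $x_*$. Lemma~\ref{lem:noth} with $N'=0$ and $\tau=\delta$ bounds the risk from below by $1-3\eps/\delta-o(1)$, for every $\eps>0$. Together with 1$^o$, this proves (i). It also proves (iii): choose $\kappa$ with $\max\{a,b'-a\}\le\kappa<1-\alpha\beta/2$.

\noindent{\bf 3$^o$.} Let $P=1$, $\kappa<1$ and $\alpha<\alpha_1$. Choose $\alpha'>0$ with
\[
\alpha-(\kappa-a)/I\le\alpha'<2(1-\kappa)/\beta.
\]
Apply Theorem~\ref{th:low} to the first $(\alpha'+o(1))s\ln n$ observations, appending unused ones if necessary. The transcript contains the state of the algorithm at that time. Given $x_*$, the remaining $N'$ observations are independent of the first part, and $N'I/s\le(\kappa-a+o(1))\ln n$. Since $\ln(1/p)=(\kappa-a+\delta)\ln n$, Lemma~\ref{lem:noth} applies with $\tau=\delta/2$ to the conditional law given by Theorem~\ref{th:low}. This proves (ii).\qed

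\subsection{Proofs for Section \ref{sec:app}}
\paragraph{Proof of Proposition \ref{pr:small}.} Theorem~\ref{th:low} applies with $\beta=1$ and $\Gamma_n=\frac12\ln(1+\sigma_n^{-2})+2\ln n\le n^{o(1)}$. So step 2$^o$ above gives the lower bound. For the upper bound, add noise to the responses to reach a fixed level $\sigma_0$, and use Proposition~\ref{pr:up} with one pass. The corresponding $\alpha_1$ tends to $2(1-\kappa)$ as $\sigma_0\to0$.\qed

\paragraph{Proof of Proposition \ref{pr:dist}.} Steps 1$^o$ and 2$^o$ above apply to the protocol itself and give the lower bound. For the upper bound, run the two-pass version of Algorithm~1. The machines first write their contributions to $u$, and then their quantized responses and their regressor entries in $C$. This takes $O((Tn+kN)\ln n)\le\lfloor n^b\rfloor$ bits.\qed

\begin{thebibliography}{99}\small
\bibitem{ACO} D.~Achlioptas and A.~Coja-Oghlan. Algorithmic barriers from phase transitions. \emph{FOCS}, 2008.
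\bibitem{ANW} A.~Agarwal, S.~Negahban and M.~Wainwright. Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. \emph{NeurIPS}, 2012.
\bibitem{Ball} K.~Ball. Volumes of sections of cubes and related problems. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math.\ 1376, 1989.
\bibitem{FP} A.~Bandeira, A.~El Alaoui, S.~Hopkins, T.~Schramm, A.~Wein and I.~Zadik. The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. \emph{NeurIPS}, 2022.
\bibitem{BL} H.~Brascamp and E.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J.\ Funct.\ Anal.}, 22, 1976.
\bibitem{BGMNW} M.~Braverman, A.~Garg, T.~Ma, H.~Nguyen and D.~Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.
\bibitem{DKS} Y.~Dagan, G.~Kur and O.~Shamir. Space lower bounds for linear prediction in the streaming model. \emph{COLT}, 2019.
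\bibitem{DT} D.~Donoho and J.~Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J.\ Amer.\ Math.\ Soc.}, 22, 2009.
\bibitem{FL} J.~Fan and J.~Lv. Sure independence screening for ultrahigh dimensional feature space. \emph{J.\ Roy.\ Statist.\ Soc.\ B}, 70, 2008.
\bibitem{GZ} D.~Gamarnik and I.~Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. \emph{Ann.\ Statist.}, 50, 2022.
\bibitem{GHPS} S.~Garg, J.~Hastings, C.~Pabbaraju and V.~Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
\bibitem{GPW} M.~G\"o\"os, T.~Pitassi and T.~Watson. Query-to-communication lifting for BPP. \emph{FOCS}, 2017.
\bibitem{IBJP} S.~Ilandarideva, Y.~Bekri, A.~Juditsky and V.~Perchet. Stochastic mirror descent for large-scale sparse recovery. \emph{AISTATS}, 2023.
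\bibitem{JKT} A.~Juditsky, A.~Kulunchakov and H.~Tsyntseus. Sparse recovery by reduced variance stochastic approximation. arXiv:2006.06365.
\bibitem{LBM} C.~Luneau, J.~Barbier and N.~Macris. Information theoretic limits of learning a sparse rule. \emph{NeurIPS}, 2020.
\bibitem{LTWY} X.~Lyu, A.~Tal, H.~Wu and J.~Yang. Tight time-space lower bounds for constant-pass learning. \emph{FOCS}, 2023.
\bibitem{MST} Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.
\bibitem{MNSZ} E.~Mossel, J.~Niles-Weed, N.~Sun and I.~Zadik. A second moment proof of the spread lemma. Preprint, 2022.
\bibitem{OAI} OpenAI. Posterior replicas and conditional information in Gaussian regression. Preprint, September 2026, \texttt{github.com/openai/math}.
\bibitem{Raz} R.~Raz. A time-space lower bound for a large class of learning problems. \emph{FOCS}, 2017.
\bibitem{RXZ} G.~Reeves, J.~Xu and I.~Zadik. The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.
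\bibitem{SC} J.~Scarlett and V.~Cevher. Limits on support recovery with probabilistic models: an information-theoretic framework. \emph{IEEE Trans.\ Inform.\ Theory}, 63, 2017.
\bibitem{SSV} V.~Sharan, A.~Sidford and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. \emph{STOC}, 2019.
\bibitem{SD} J.~Steinhardt and J.~Duchi. Minimax rates for memory-bounded sparse linear regression. \emph{COLT}, 2015.
\end{thebibliography}
\end{document}
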